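# Minimax Regret of Adversarial Linear MDPs under Aggregate Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** In many episodic problems the learner is told only the total loss of its trajectory. We determine the minimax regret of this problem when the losses are adversarial, the transitions are unknown, and both are linear in $d$ known features. Over $K$ episodes of length $H$, it is $\min\{HK,\ dH^2\sqrt K\}$ up to one logarithmic factor. The lower bound holds with known deterministic transitions, and the upper bound requires only linear Bellman completeness. Having to learn the dynamics therefore does not change the rate. Our algorithm treats the mean features of the policies as a nuisance parameter and estimates losses by reweighting observed trajectories. Nuisance errors then enter the regret with an absolute constant, where a plug-in estimator pays the square root of the dimension. The result is statistical: the algorithm is not computationally efficient.

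## 1 Introduction

Reinforcement learning with changing objectives asks for policies $\pi_1,\dots,\pi_K$ with small regret

$$
\mathrm{Reg}_K:=\mathbb E\Big[\sum_{t=1}^K V_t^{\pi_t}\Big]-\min_\pi\sum_{t=1}^K V_t^\pi,
\qquad
V_t^\pi:=\mathbb E^\pi\Big[\sum_{h=1}^H\ell_t(s_h,a_h)\Big].
\tag{1}
$$

Trajectories come from a fixed, unknown Markov decision process (MDP), and an adversary chooses the losses $\ell_t\in[0,1]$. Under *aggregate feedback*, the learner observes its trajectory and the sum of the $H$ losses along it, but not the individual terms (Efroni et al., 2021; Cohen et al., 2021). A dialogue that is rated only when it ends is a typical instance.

The linear MDP (Jin et al., 2020) is the basic model for studying (1) in large state spaces, and the optimal exponent of $K$ in this model is now known. Liu et al. (2024) obtained regret $\tilde O(d^{7/2}H^{7/2}\sqrt K)$ when every per-step loss is observed. Liu et al. (2026) obtained $\mathrm{poly}(d,H)\sqrt K$ in polynomial time from aggregate feedback. To our knowledge, the optimal joint dependence on $d$ and $H$ has remained open.

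A natural benchmark comes from linear bandits. The value of a policy is linear in its *mean feature vector* $m(\pi)\in\mathbb R^{dH}$. If these vectors were known, a linear bandit algorithm would achieve regret $\tilde O(dH^2\sqrt K)$ (Bubeck et al., 2012). But $m$ depends on the transitions and has to be estimated. Substituting an estimate produces a misspecified linear bandit, in which errors can be amplified by the square root of the dimension (Du et al., 2020; Lattimore et al., 2020). We show that this amplification can be avoided, because the learner sees the realized features of each trajectory.

**Contributions.** We prove that the minimax regret $\mathrm{Reg}^\star_K$ of adversarial linear MDPs with aggregate feedback and arbitrary finite action sets satisfies

$$
c\,\min\{HK,\ dH^2\sqrt K\}\ \le\ \mathrm{Reg}_K^\star\ \le\ C\min\{HK,\ dH^2\sqrt K\log(3HK)\}
\tag{2}
$$

for all $d\ge2$ and $H,K\ge1$, where $c,C>0$ are absolute constants. The upper bound has no burn-in term and uses no simulator or coverage condition. It does not depend on the number of states or actions, and it extends to all linear Bellman complete MDPs. We derive it from a general result for linear bandits with unknown mean features, in which the costs of learning the losses and of learning the features add.

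Section 2 introduces the setting. Section 3 presents the algorithm and the main results, and Section 4 discusses related work. All proofs are in the Appendix.

## 2 Learning from Trajectory Losses

We begin with the models and then isolate the bandit problem that they share.

The states form layers $\mathcal S_1=\{s_1\},\mathcal S_2,\dots,\mathcal S_H$ of arbitrary size, and the action set is finite. The learner knows a bounded feature map $\phi(s,a)\in\mathbb R^d$. We assume that the features of each layer span $\mathbb R^d$. Otherwise we work in their span, which only lowers the dimension.

Before play begins, the adversary fixes vectors $\theta_{t,h}$ such that

$$
\ell_t(s,a)=\langle\phi(s,a),\theta_{t,h}\rangle\in[0,1]\qquad\text{for all } s\in\mathcal S_h\text{ and all }a.
$$

In episode $t$ the learner observes the trajectory $(s_{t,h},a_{t,h})_{h\le H}$ and the normalized total loss $Y_t=H^{-1}\sum_h\ell_t(s_{t,h},a_{t,h})$. We write $\phi_{t,h}=\phi(s_{t,h},a_{t,h})$.

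**Example 1 (Linear MDP).** There are unknown vectors $\psi_h$ of finite signed measures such that $P(\cdot\mid s,a)=\langle\phi(s,a),\psi_h(\cdot)\rangle$ for $s\in\mathcal S_h$.

**Example 2 (Linear Bellman completeness).** For every $h<H$ and $w\in\mathbb R^d$ there is a vector $T_h(w)$ such that

$$
\mathbb E\big[\min_{a'}\langle\phi(s',a'),w\rangle\ \big|\ s,a\big]=\langle\phi(s,a),T_h(w)\rangle
\qquad\text{for all } s\in\mathcal S_h\text{ and all }a.
\tag{3}
$$

This is the condition of zero inherent Bellman error of Zanette et al. (2020). It contains Example 1, where every bounded function of $s'$ has a linear conditional mean.

**Mean Features as a Nuisance.** Both examples lead to the following problem.

**Definition 1 (Linear bandit with unknown mean features).** The learner knows a finite set $\Pi$ and a norm on $\mathbb R^D$, with unit ball $\Theta$ and dual norm $\|\cdot\|_*$. Unknown vectors $\theta_1,\dots,\theta_K\in\Theta$ are fixed in advance. In round $t$ the learner selects $\pi_t\in\Pi$ and observes:

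1. An outcome drawn afresh from an unknown law that depends only on $\pi_t$. The outcome determines a vector $X_t$ with $\|X_t\|_*\le1$ and mean $m(\pi_t)$.
2. A loss $Y_t\in[-1,1]$. Its conditional law depends only on $t$ and the outcome, and its conditional mean is $\langle X_t,\theta_t\rangle$.

The mean loss of $\pi$ in round $t$ is $J_t(\pi)=\langle m(\pi),\theta_t\rangle$.

For an MDP, define the norm $\|w\|_h=\sup_{s\in\mathcal S_h,a}|\langle\phi(s,a),w\rangle|$, with unit ball $\mathbb B_h$ and dual norm $\|\cdot\|_{h,*}$. Any finite policy class then fits Definition 1, with the trajectory as the outcome and

$$
D=dH,\qquad \Theta=\mathbb B_1\times\dots\times\mathbb B_H,\qquad
\|x\|_*=\sum_h\|x_h\|_{h,*},\qquad X_t=H^{-1}(\phi_{t,1},\dots,\phi_{t,H}).
\tag{4}
$$

Here $J_t(\pi)=V_t^\pi/H$. Definition 1 allows noise in $Y_t$, so our upper bounds also cover bounded noisy feedback.

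## 3 Regret Minimization with Estimated Features

We first solve the problem of Definition 1, given any estimator of $m$ that reports error bounds. We then construct such an estimator for MDPs and show that the resulting rate cannot be improved.

**Notation and Assumptions.** The rounds are divided into consecutive epochs $I_1,I_2,\dots$ of length $\tau\ge2$, where $\tau$ divides $K$. For a distribution $q$ on $\Pi$, we write $\mathbb E_q$ and $\mathrm{Var}_q$ for the mean and variance over $\pi\sim q$. Recall that for $\varepsilon\le1$, the unit ball of an $n$-dimensional normed space contains an $\varepsilon$-net of at most $(3/\varepsilon)^n$ points.

**Assumption 1.** At the start of epoch $j$, an estimator uses past observations to return, for each $\pi$, a vector $\hat m_j(\pi)$ with $\|\hat m_j(\pi)\|_*\le1$ and a radius $r_j(\pi)\in[0,2]$. The event

$$
\mathcal E_j=\{\|\hat m_j(\pi)-m(\pi)\|_*\le r_j(\pi)\text{ for all }\pi\in\Pi\}
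$$

has probability at least $1-1/K$.

**Balanced Loss Estimates.** To see the difficulty, draw $\pi_t\sim q$ and let $\Sigma=\mathbb E_q[\hat m\hat m^\top]$. The plug-in estimate $\hat m(\pi)^\top\Sigma^{-1}\hat m(\pi_t)Y_t$ of $J_t(\pi)$ has bias

$$
\langle\hat m(\pi)-m(\pi),\theta_t\rangle+\hat m(\pi)^\top\Sigma^{-1}\,\mathbb E_q\big[\hat m\,\langle m-\hat m,\theta_t\rangle\big].
$$

The second term passes the errors of all the other policies on to $\pi$. Its Cauchy–Schwarz bound has $q$-average as large as $\sqrt{D\,\mathbb E_q r^2}$.

The residual $Y_t-\langle X_t,\theta_t\rangle$, on the other hand, has conditional mean zero whatever $\hat m$ is. We therefore weight the observations so that their *realized* features reproduce $\hat m(\pi)$.

In each round of epoch $j$, a fair coin $c_t\in\{0,1\}$ will decide whether the round is used for measurement. Put $x_t=c_tX_t$ and $y_t=c_tY_t$, and define

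$$
\Psi_j(x)=\min_{\alpha\in\mathbb R^{I_j}}\Big\{\|\alpha\|_2^2+\Big\|\sum_{t\in I_j}\alpha_tx_t-x\Big\|_*\Big\}.
\tag{5}
$$

Let $\alpha(\pi)$ be the unique minimizer at $x=\hat m_j(\pi)$, and let $\mathrm{clip}$ denote projection onto $[-2,2]$. The bonus and the loss estimate are

$$
b_j(\pi)=\Psi_j(\hat m_j(\pi))+r_j(\pi),
\qquad
g_j(\pi)=\mathrm{clip}\Big(\sum_{t\in I_j}\alpha_t(\pi)y_t\Big)-b_j(\pi).
\tag{6}
$$

The weights enter the bonus through their *squared* norm. A bonus this small does not give a confidence interval, but it does make $g_j(\pi)$ optimistic in expectation. Apart from the radii, its average under the sampling distribution is $O(D/\tau)$.

**Tilted Exponential Weights Algorithm.** The estimate (6) needs identically distributed features within an epoch, so the sampling distribution must be frozen there. For exponential weights, freezing costs a multiple of the variance, across policies, of the epoch's average loss. We recover this cost in the remaining rounds by tilting the frozen distribution with an online least-squares prediction.

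Fix a $1/\tau$-net $\mathcal N\subset\Theta$ with $|\mathcal N|\le(3\tau)^D$.

**Algorithm 1.** Let $q_1$ be uniform on $\Pi$. In epoch $j$:

1. Obtain $\hat m_j$ and $r_j$, and set $z_j(\pi)=\hat m_j(\pi)-\mathbb E_{q_j}\hat m_j$.
2. In each round $t\in I_j$, let $\vartheta_t$ be the average of the points $\vartheta\in\mathcal N$ with weights proportional to
$$
\exp\Big(-\frac1{18}\sum_{i\in I_j,\ i<t}c_i\big(\langle z_j(\pi_i),\vartheta\rangle-Y_i\big)^2\Big).
$$
Set $f_t(\pi)=\langle z_j(\pi),\vartheta_t\rangle$ and toss $c_t$. If $c_t=1$, draw $\pi_t$ from $q_j$. Otherwise draw it from $q_j(\pi)\,(1-f_t(\pi)/2)$.
3. Compute (6) and set $q_{j+1}(\pi)\propto q_j(\pi)\exp(-g_j(\pi)/16)$.

The tilted weights in Step 2 form a distribution because $|f_t|\le2$ and $\mathbb E_{q_j}f_t=0$.

**Theorem 1.** *Under Assumption 1, for every $\pi^\star\in\Pi$, Algorithm 1 satisfies*

$$
\mathbb E\sum_{t=1}^K\big(J_t(\pi_t)-J_t(\pi^\star)\big)
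\le 16\tau\log|\Pi|+\frac{13KD\log(3\tau)}{\tau}
+16\,\mathbb E\sum_j\sum_{t\in I_j}r_j(\pi_t)+9.
$$

When $\tau$ balances the first two terms, they give $\tilde O(\sqrt{DK\log|\Pi|})$, the usual rate with known features. The third term is the cost of the nuisance. It involves only the policies that are played, and its coefficient does not depend on $D$.

**Estimating the Mean Features Online.** We return to MDPs that satisfy (3). Set

$$
\iota=\log(3HK),\qquad\varepsilon=1/(HK),\qquad\beta=36d\iota.
$$

Let $\mathcal N_h\subset\mathbb B_h$ be an $\varepsilon$-net of at most $e^{d\iota}$ points. Draw $\zeta_h$ uniformly from $\varepsilon\mathbb B_h$ once, and put $\mathcal W_h=\mathcal N_h+\zeta_h$.

Our policy class is $\Pi=\mathcal W_1\times\dots\times\mathcal W_H$. In layer $h$, the policy $\pi=(w_1,\dots,w_H)$ takes the first action that minimizes $\langle\phi(s,a),w_h\rangle$. We write $\phi_{w_h}(s)$ for the feature of this action.

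Lemma 7 shows that, almost surely, the mean features of each such policy evolve linearly from one layer to the next. We estimate these linear maps from all previous episodes. For $h<H$ and $w\in\mathcal W_{h+1}$, let

$$
\mathcal L_{j,h}(u;w,v)=\sum_{t\le(j-1)\tau}\big(\langle\phi_{t,h},u\rangle-\langle\phi_w(s_{t,h+1}),v\rangle\big)^2.
$$

Let $\mathcal M_{j,h}(w)$ be the set of $d\times d$ matrices $M$ such that, for every $v\in\mathbb B_{h+1}$,

$$
M^\top v\in\mathbb B_h
\qquad\text{and}\qquad
\mathcal L_{j,h}(M^\top v;w,v)\le\min_{u\in\mathbb B_h}\mathcal L_{j,h}(u;w,v)+\beta.
\tag{7}
$$

The candidate mean features of $\pi$ form the compact set

$$
\mathcal C_j(\pi)=\big\{H^{-1}(\tilde\mu_1,\dots,\tilde\mu_H):\ \tilde\mu_1=\phi_{w_1}(s_1),\ \ \tilde\mu_{h+1}=M_h\tilde\mu_h,\ \ M_h\in\mathcal M_{j,h}(w_{h+1})\big\}.
\tag{8}
$$

We take $\hat m_j(\pi)$ to be its lexicographically first element and $r_j(\pi)$ to be its diameter in $\|\cdot\|_*$. If the set is empty, we take $\hat m_j(\pi)=0$ and $r_j(\pi)=1$.

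**Theorem 2.** *Suppose that (3) holds and that $K=\tau^2\ge4$. Then Algorithm 1 with the estimates from (8) satisfies*

$$
\mathrm{Reg}_K\le700\,dH^2\sqrt K\log(3HK).
$$

For general $K$, append episodes with zero loss until the total is a square of size at least $4$. This leaves the regret unchanged and multiplies $K$ by at most $4$. Together with the trivial bound $HK$, it proves the upper bound in (2).

**A Matching Lower Bound.** The same rate is necessary even when there are no dynamics to learn.

**Theorem 3.** *For all $d\ge2$ and $H,K\ge1$, there is a linear MDP with known deterministic transitions such that, under noiseless aggregate feedback, every learner has*

$$
\mathrm{Reg}_K\ge\tfrac1{160}\min\{HK,\ dH^2\sqrt K\}
$$

*on some fixed loss sequence. The instance satisfies the customary bounds $\|\phi(s,a)\|_2\le1$ and $\|\theta_{t,h}\|_2\le\sqrt d$.*

## 4 Related Work

The table compares bounds for linear MDPs with unknown transitions, omitting logarithms.

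| Reference | Losses | Feedback | Regret | Polynomial time |
|---|---|---|---|---|
| Cassel et al. (2024) | stochastic | aggregate | $d^{5/2}H^{7/2}\sqrt K$ | yes |
| Liu et al. (2024) | adversarial | per step | $d^{7/2}H^{7/2}\sqrt K$ | no |
| Liu et al. (2026) | adversarial | aggregate | $\mathrm{poly}(d,H)\sqrt K$ | yes |
| Theorem 2 | adversarial | aggregate | $dH^2\sqrt K$ | no |
| Theorem 3 (lower bound, $K\ge d^2H^2$) | adversarial | aggregate | $dH^2\sqrt K$ | – |

Kulkarni et al. (2026) also reach the $\sqrt K$ rate in adversarial linear MDPs. The method closest to ours is the inefficient algorithm of Liu et al. (2024), which runs exponential weights over greedy policies while estimating their mean features. We keep that outline, but change the loss estimator, the sampling rule and the confidence sets.

In tabular MDPs, Cohen et al. (2021) reduce aggregate feedback to "distorted" linear bandits, an abstraction related to Definition 1. Lancewicki and Mansour (2025) prove that the tabular regret is $\tilde\Theta(H^2\sqrt{SAK})$ when the transitions are known. Li and Tsuchiya (2026) determine the tabular minimax rate with unknown transitions and per-step feedback.

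Several of our ingredients have precedents.

- Weights that trade imbalance against variance, as in (5), come from minimax linear estimation and covariate balancing (Donoho, 1994; Hirshberg and Wager, 2021).
- Schneider and Zimmert (2023) collect feedback under a frozen distribution while play continues to adapt.
- The predictor $\vartheta_t$ is the weighted average forecaster of Kivinen and Warmuth (1999).
- Propagating parameter confidence sets across layers follows Zanette et al. (2020).
- Lemma 7 is a version of a structural observation of Golowich and Moitra (2024).
- Lemma 11 uses barycentric spanners (Awerbuch and Kleinberg, 2008) and the determinant argument of Abbasi-Yadkori et al. (2011).
- Theorem 3 combines the standard hypercube construction with the shared noise of Cohen et al. (2017).

The main new step is Theorem 1, which lets these ingredients combine without losing a power of $d$ or $H$.

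**Conclusion.** We have determined the minimax regret of adversarial linear MDPs under aggregate feedback up to one logarithm, and the same rate holds under linear Bellman completeness. Theorem 2 also applies to per-step feedback. There it is within $\tilde O(\sqrt H)$ of the stochastic minimax rate $dH^{3/2}\sqrt K$ for large $K$ (He et al., 2023), and we do not close that gap. Our analysis assumes an oblivious adversary, and our lower bound uses $2^{d-1}$ actions. Whether (2) can be attained in polynomial time remains open.

# Appendix

## A Notation

| Symbol | Description |
|---|---|
| $m(\pi)$, $\hat m_j(\pi)$, $r_j(\pi)$ | Mean feature vector, its estimate, and the error radius |
| $\bar\theta_j$, $\bar J_j(\pi)$ | Averages of $\theta_t$ and $J_t(\pi)$ over $t\in I_j$ |
| $\bar r_j$ | Average radius $\mathbb E_{q_j}r_j$ |
| $\mathbb E_j$ | Expectation given everything before epoch $j$ |
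| $\mu_h^\pi$ | Layer-$h$ mean feature $\mathbb E^\pi[\phi(s_h,a_h)]$ |

## B Regret Proofs for Tilted Exponential Weights

### B.1 Overview

This section proves Theorem 1. In the lemmas we fix an epoch, condition on its past, and suppose that $\mathcal E_j$ holds. We number its rounds $1,\dots,\tau$ and drop the index $j$, except in $\mathbb E_j$.

The conditional law of $(x_t,y_t)$ does not depend on earlier rounds of the epoch. Indeed, the pair is $(0,0)$ with probability $1/2$ and is otherwise generated by a draw from $q$. Hence the pairs are independent, the $x_t$ are identically distributed, and $\mathbb E_j[y_t\mid x_t]=\langle x_t,\theta_t\rangle$.

Taking $\alpha=0$ in (5) gives $0\le\Psi(x)\le\|x\|_*$. Thus $b\in[0,3]$ and $g\in[-5,2]$, whether or not $\mathcal E_j$ holds.

**Proof Outline.**

1. Bound the average bonus by a leave-one-out argument.
2. Show that the bonus controls both the bias and the mean squared error of $g$.
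3. Show that tilting lowers the loss by a multiple of $\mathrm{Var}_q(\bar J)$.
4. Cancel this gain against the variance term of exponential weights.

### B.2 Technical Lemmas

**Lemma 4 (Average bonus).** $\mathbb E_j[\mathbb E_qb]\le4D/\tau+2\bar r$.

*Proof.* The function $\Psi$ is convex, as a partial minimum of a jointly convex function. By the triangle inequality it is $1$-Lipschitz in $\|\cdot\|_*$. Hence $b(\pi)\le\Psi(m(\pi))+2r(\pi)$.

Let $x_0$ be an independent copy of $x_1$. With probability $1/2$ it is set to zero, and otherwise it is the feature vector generated by a draw from $q$. Jensen's inequality and $\Psi(0)=0$ give

$$
\mathbb E_j\big[\mathbb E_q\Psi(m)\big]\le2\,\mathbb E_j[\Psi(x_0)].
$$

Let $G$ be the orthogonal projection onto the column space of the matrix with rows $x_0^\top,\dots,x_\tau^\top$. Then

$$
x_0=\sum_{t=0}^\tau G_{0t}x_t,\qquad\sum_{t=0}^\tau G_{0t}^2=G_{00}.
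$$

If $G_{00}\le1/2$, the weights $\alpha_t=G_{0t}/(1-G_{00})$ for $t\ge1$ reproduce $x_0$ exactly, and

$$
\|\alpha\|_2^2=\frac{G_{00}}{1-G_{00}}\le2G_{00}.
$$

If $G_{00}>1/2$, then $\Psi(x_0)\le1<2G_{00}$. So $\Psi(x_0)\le2G_{00}$ in both cases. Finally, $\operatorname{tr}G\le D$ and exchangeability give $\mathbb E_jG_{00}\le D/(\tau+1)$. ∎

**Lemma 5 (Bias and mean squared error).** *For every $\pi\in\Pi$,*

$$
\bar J(\pi)-2\,\mathbb E_jb(\pi)\le\mathbb E_jg(\pi)\le\bar J(\pi),
\qquad
\mathbb E_j\big(g(\pi)-\bar J(\pi)\big)^2\le12\,\mathbb E_jb(\pi).
$$

*Proof.* We omit the argument $\pi$. Sort $x_1,\dots,x_\tau$ lexicographically, breaking ties at random, into a list $S=(x_{(1)},\dots,x_{(\tau)})$. Then $x_t=x_{(\sigma(t))}$ for a uniform permutation $\sigma$ that is independent of $S$.

The minimizer in (5) is unique, so $\alpha_t=\alpha_{(\sigma(t))}$ for weights $\alpha_{(i)}$ determined by $S$. The list also determines $\|\alpha\|_2$ and

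$$
\rho:=\Big\|\sum_t\alpha_tx_t-\hat m\Big\|_*+r.
$$

By definition, $b=\|\alpha\|_2^2+\rho$.

Put $Z=\sum_t\alpha_ty_t$ and $A_{ti}=\alpha_{(i)}\langle x_{(i)},\theta_t\rangle$. Given $(S,\sigma)$, the variable $Z$ has mean $\sum_tA_{t\sigma(t)}$ and variance at most $\|\alpha\|_2^2$.

For a uniform permutation, $\sum_tA_{t\sigma(t)}$ has mean $\tau^{-1}\sum_{t,i}A_{ti}$ and variance $\|\tilde A\|_F^2/(\tau-1)$, where $\tilde A$ is $A$ with its rows and columns centered (Hoeffding, 1951). Centering is an orthogonal projection, so

$$
\|\tilde A\|_F^2\le\|A\|_F^2\le\tau\|\alpha\|_2^2.
$$

Since $\tau/(\tau-1)\le2$, the law of total variance gives

$$
\mathbb E_j[Z\mid S]=\Big\langle\sum_t\alpha_tx_t,\ \bar\theta\Big\rangle,
\qquad
\mathrm{Var}(Z\mid S)\le3\|\alpha\|_2^2.
$$

We can therefore write $Z=\bar J+\gamma+\xi$, where $\gamma$ is determined by $S$, $|\gamma|\le\rho$, and $\xi$ is centered given $S$.

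Because $|\bar J|\le1$,

$$
|\mathrm{clip}(\bar J+\xi)-(\bar J+\xi)|\le(|\xi|-1)_+\le\xi^2/4.
$$

Clipping is $1$-Lipschitz, and so

$$
\big|\mathbb E_j[\mathrm{clip}(Z)\mid S]-\bar J\big|\le\rho+\tfrac34\|\alpha\|_2^2\le b.
$$

Subtracting $b$ and averaging over $S$ proves the first claim.

For the second claim, clipping does not increase the distance to $\bar J$. Since $\rho\le3$,

$$
\mathbb E_j\big[(\mathrm{clip}(Z)-\bar J)^2\mid S\big]\le\rho^2+3\|\alpha\|_2^2\le3b.
$$

Hence $\mathbb E_j[(g-\bar J)^2\mid S]\le6b+2b^2\le12b$. ∎

**Lemma 6 (Gain from tilting).**

$$
\mathbb E_j\sum_{t=1}^\tau J_t(\pi_t)\le\tau\,\mathbb E_q\bar J-\frac\tau8\mathrm{Var}_q(\bar J)+\frac\tau4\bar r+5D\log(3\tau).
$$

*Proof.* Put $\lambda_t(\vartheta)=c_t(\langle z(\pi_t),\vartheta\rangle-Y_t)^2$. The map $x\mapsto e^{-x^2/18}$ is concave on $[-3,3]$, so $e^{-\lambda_t/18}$ is concave on $\Theta$. By Jensen's inequality, round $t$ multiplies the total weight of $\mathcal N$ by at most $e^{-\lambda_t(\vartheta_t)/18}$. Comparing the final total with the weight of any single point $\vartheta^\circ\in\mathcal N$ gives

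$$
\sum_t\big(\lambda_t(\vartheta_t)-\lambda_t(\vartheta^\circ)\big)\le18D\log(3\tau).
\tag{9}
$$

Choose $\vartheta^\circ$ within $1/\tau$ of $\bar\theta$, and let $f^\circ=\langle z,\vartheta^\circ\rangle$. The losses are fixed in advance, so $f^\circ$ is determined before the epoch. Given everything before round $t$, the $t$-th summand of (9) has mean

$$
\tfrac12\,\mathbb E_q\big[f_t^2-2f_tJ_t-(f^\circ)^2+2f^\circ J_t\big].
$$

Dropping $f_t^2\ge0$ and using $\mathbb E_qf^\circ=0$, we obtain

$$
\mathbb E_j\sum_t\mathbb E_q[f_tJ_t]\ge\frac\tau2\big(\mathrm{Var}_q(\bar J)-\mathrm{Var}_q(f^\circ-\bar J)\big)-18D\log(3\tau).
$$

Up to an additive constant, $f^\circ-\bar J$ equals $\langle\hat m,\vartheta^\circ\rangle-\langle m,\bar\theta\rangle$. This has absolute value at most $\min\{2,\ r+1/\tau\}$, so its variance is at most $2\bar r+2/\tau$. Therefore

$$
\mathbb E_j\sum_t\mathbb E_q[f_tJ_t]\ge\frac\tau2\mathrm{Var}_q(\bar J)-\tau\bar r-19D\log(3\tau).
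$$

Averaged over the coin, $\pi_t$ has law $q\cdot(1-f_t/4)$. The conditional mean of $J_t(\pi_t)$ is thus $\mathbb E_qJ_t-\frac14\mathbb E_q[f_tJ_t]$. Summing over $t$ completes the proof. ∎

### B.3 Proof of Theorem 1

Let $\delta_j=16\log\big(q_{j+1}(\pi^\star)/q_j(\pi^\star)\big)$. These increments telescope, so $\sum_j\delta_j\le16\log|\Pi|$.

The values of $g_j$ lie in an interval of length $7$, which gives $\delta_j\ge-7$. Applying $e^{-x}\le1-x+x^2$ for $|x|\le1$ to $x=(g_j-\mathbb E_{q_j}g_j)/16$ also gives

$$
\delta_j\ge\mathbb E_{q_j}g_j-g_j(\pi^\star)-\tfrac1{16}\mathrm{Var}_{q_j}(g_j).
$$

Suppose that $\mathcal E_j$ holds, and write $U_j=\mathbb E_j[\mathbb E_{q_j}b_j]$. We have

$$
\mathrm{Var}_{q_j}(g_j)\le2\,\mathrm{Var}_{q_j}(\bar J_j)+2\,\mathbb E_{q_j}(g_j-\bar J_j)^2.
$$

Taking conditional expectations and applying Lemma 5 yields

$$
\mathbb E_{q_j}\bar J_j-\bar J_j(\pi^\star)-\tfrac18\mathrm{Var}_{q_j}(\bar J_j)\le\mathbb E_j\delta_j+\tfrac72U_j.
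$$

The variance term on the left is exactly the gain in Lemma 6. Combining the two and using Lemma 4,

$$
\begin{aligned}
\mathbb E_j\sum_{t\in I_j}\big(J_t(\pi_t)-J_t(\pi^\star)\big)
&\le\tau\,\mathbb E_j\delta_j+14D+\tfrac{29}4\tau\bar r_j+5D\log(3\tau)\\
&\le\tau\,\mathbb E_j\delta_j+8\tau\bar r_j+13D\log(3\tau).
\end{aligned}
$$

The last step uses $8\log6\ge14$.

If $\mathcal E_j$ fails, the left side is at most $2\tau\le\tau\,\mathbb E_j\delta_j+9\tau$. By Assumption 1, these extra terms $9\tau$ contribute at most $9$ in expectation over all epochs.

Finally, each round samples from $q_j$ with probability $1/2$, so $\tau\bar r_j\le2\,\mathbb E_j\sum_{t\in I_j}r_j(\pi_t)$. Summing over $j$ proves the theorem. ∎

## C Regret Proofs for Bellman Complete MDPs

### C.1 Overview

We verify Assumption 1 for the sets (8) and bound the sum of their radii. The analysis uses the width

$$
\omega_{j,h}(x)=\sup\Big\{\langle x,\nu\rangle:\ \nu\in2\mathbb B_h,\ \ \sum_{t\le(j-1)\tau}\langle\phi_{t,h},\nu\rangle^2\le4\beta\Big\}.
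$$

This function is convex and nonnegative, and it is at most $2$ at every feature of layer $h$.

**Proof Outline.**

1. Show that mean features evolve linearly and that $\Pi$ contains a near-optimal policy.
2. Show that the sets (7) contain the true matrices and only matrices close to them on the data.
3. Bound each radius by the expected widths along the policy's own trajectory.
4. Sum the widths and apply Theorem 1.

### C.2 Technical Lemmas

**Lemma 7 (Linear evolution).** *Almost surely over the shifts $\zeta_h$, for every $h<H$ and $w\in\mathcal W_{h+1}$ there is a matrix $M_h^w$ such that*

$$
\mathbb E[\phi_w(s')\mid s,a]=M_h^w\phi(s,a)\quad\text{for all } s\in\mathcal S_h\text{ and all }a,
\qquad (M_h^w)^\top\mathbb B_{h+1}\subseteq\mathbb B_h.
$$

*Proof.* Let $F_{s,a}(w)$ be the left side of (3). It is finite and concave in $w$, hence differentiable almost everywhere.

Choose $d$ state-action pairs in layer $h$ with linearly independent features. By (3), $T_h$ is a linear image of the corresponding $d$ functions $F_{s,a}$. It is therefore differentiable outside a Lebesgue null set. Each point of the finite set $\mathcal W_{h+1}$ has an absolutely continuous law, so almost surely all of them avoid this null set.

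At such a point $w$, every $F_{s,a}$ is differentiable, with gradient $T_h'(w)^\top\phi(s,a)$, where $T_h'$ is the Jacobian. On the other hand,

$$
F_{s,a}(w')\le\big\langle\mathbb E[\phi_w(s')\mid s,a],\ w'\big\rangle\quad\text{for all }w',
$$

with equality at $w'=w$. The gradient must then equal $\mathbb E[\phi_w(s')\mid s,a]$, so we may take $M_h^w=T_h'(w)^\top$.

For $v\in\mathbb B_{h+1}$, we have $|\langle\phi(s,a),(M_h^w)^\top v\rangle|=|\mathbb E[\langle\phi_w(s'),v\rangle\mid s,a]|\le1$. This proves the inclusion. ∎

From now on we condition on shifts for which Lemma 7 holds. For $\pi=(w_1,\dots,w_H)$, it follows that $\mu_{h+1}^\pi=M_h^{w_{h+1}}\mu_h^\pi$ and $m(\pi)=H^{-1}(\mu_1^\pi,\dots,\mu_H^\pi)$.

**Lemma 8 (Discretization).** *Some $\pi^\star\in\Pi$ satisfies $\sum_tV_t^{\pi^\star}\le\min_\pi\sum_tV_t^\pi+4H$, where the minimum is over all policies.*

*Proof.* Consider the single loss $(HK)^{-1}\sum_t\ell_t$. By (3) and backward induction, its optimal action values have the form $Q_h^\star=\langle\phi,w_h^\star\rangle$. They lie in $[0,1]$, so $w_h^\star\in\mathbb B_h$.

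Choose $w_h\in\mathcal W_h$ with $\|w_h-w_h^\star\|_h\le2\varepsilon$. At every state, the action chosen by $w_h$ is within $4\varepsilon$ of optimal for $Q_h^\star$. The resulting policy is $4H\varepsilon$-optimal for the averaged loss. Multiplying by $HK$ proves the claim. ∎

**Lemma 9 (Confidence sets).** *For each $j$ there is an event $\mathcal G_j$, determined before epoch $j$ and of probability at least $1-1/K$, on which the following holds. For all $h<H$ and $w\in\mathcal W_{h+1}$, we have $M_h^w\in\mathcal M_{j,h}(w)$, and*

$$
\|(M-M_h^w)x\|_{h+1,*}\le\omega_{j,h}(x)\qquad\text{for all }M\in\mathcal M_{j,h}(w),\ x\in\mathbb R^d.
$$

*Proof.* All sums run over $t\le(j-1)\tau$. Fix $h$, $w$, $v\in\mathbb B_{h+1}$ and $\nu\in2\mathbb B_h$, and put

$$
p_t=\langle\phi_{t,h},\nu\rangle,\qquad
\xi_t=\langle\phi_w(s_{t,h+1})-M_h^w\phi_{t,h},\ v\rangle.
$$

Given everything up to $(s_{t,h},a_{t,h})$, the variable $\xi_t$ is centered and lies in an interval of length $2$. Hoeffding's lemma, applied successively, gives

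$$
\mathbb E\exp\Big(\tfrac12\sum p_t\xi_t-\tfrac18\sum p_t^2\Big)\le1.
$$

Apply Markov's inequality with a union bound over $h$, $w\in\mathcal W_{h+1}$, $v\in\mathcal N_{h+1}$ and $\nu\in2\mathcal N_h$. With probability at least $1-1/K$, all these choices satisfy

$$
2\sum p_t\xi_t-\tfrac12\sum p_t^2\le4\log(KHe^{3d\iota})\le16d\iota.
$$

Call this event $\mathcal G_j$.

For general $v$ and $\nu$, passing to the nearest net points changes each of $p_t$ and $\xi_t$ by at most $2\varepsilon$. Both are bounded by $2$ in absolute value, so the left side changes by at most $20K\varepsilon\le20d\iota$. On $\mathcal G_j$, therefore,

$$
2\sum p_t\xi_t\le\tfrac12\sum p_t^2+\beta\qquad\text{for all }v\in\mathbb B_{h+1},\ \nu\in2\mathbb B_h.
\tag{10}
$$

Let $u^\star=(M_h^w)^\top v$, which lies in $\mathbb B_h$. For $u\in\mathbb B_h$, apply (10) with $\nu=u-u^\star$:

$$
\mathcal L_{j,h}(u;w,v)-\mathcal L_{j,h}(u^\star;w,v)=\sum p_t^2-2\sum p_t\xi_t\ge\tfrac12\sum p_t^2-\beta.
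$$

The right side is at least $-\beta$, so $M_h^w$ satisfies (7).

If $M$ satisfies (7) and $u=M^\top v$, the left side is at most $\beta$, so $\sum p_t^2\le4\beta$. Thus $(M-M_h^w)^\top v$ is feasible in the definition of $\omega_{j,h}$. Taking the supremum over $v$ finishes the proof. ∎

**Lemma 10 (Radii).** *The estimates from (8) satisfy Assumption 1. On $\mathcal G_j$, for every $\pi\in\Pi$,*

$$
r_j(\pi)\le2\sum_{h<H}\mathbb E^\pi\big[\omega_{j,h}(\phi(s_h,a_h))\big].
$$

*Proof.* By duality, the first condition in (7) implies $\|Mx\|_{h+1,*}\le\|x\|_{h,*}$. Hence every sequence in (8) has $\|\tilde\mu_h\|_{h,*}\le1$. This gives $\|\hat m_j(\pi)\|_*\le1$ and $r_j(\pi)\le2$.

On $\mathcal G_j$, Lemma 9 shows that $m(\pi)\in\mathcal C_j(\pi)$ for all $\pi$. Thus $\mathcal G_j\subseteq\mathcal E_j$, and Assumption 1 holds.

For any sequence in (8),

$$
\tilde\mu_{h+1}-\mu_{h+1}^\pi=M_h(\tilde\mu_h-\mu_h^\pi)+(M_h-M_h^{w_{h+1}})\mu_h^\pi.
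$$

On $\mathcal G_j$, it follows that

$$
\|\tilde\mu_{h+1}-\mu^\pi_{h+1}\|_{h+1,*}\le\|\tilde\mu_h-\mu_h^\pi\|_{h,*}+\omega_{j,h}(\mu_h^\pi).
$$

The error in the first layer is zero. By (4), every element of $\mathcal C_j(\pi)$ is then within $\sum_{h<H}\omega_{j,h}(\mu_h^\pi)$ of $m(\pi)$. The diameter is at most twice this, and Jensen's inequality gives the claim. ∎

**Lemma 11 (Sum of widths).** *For every $h$ and every realization,*

$$
\sum_j\sum_{t\in I_j}\omega_{j,h}(\phi_{t,h})\le2\tau d\iota+18d\iota\sqrt K.
$$

*Proof.* Choose $\varphi_1,\dots,\varphi_d$ in the closure of the layer-$h$ features so as to maximize the absolute determinant. By Cramer's rule, every feature is a combination of them with coefficients in $[-1,1]$. Define

$$
\Lambda_j=\sum_{i=1}^d\varphi_i\varphi_i^\top+\sum_{t\le(j-1)\tau}\phi_{t,h}\phi_{t,h}^\top.
$$

Every feature satisfies $\phi^\top\Lambda_1^{-1}\phi\le d$. The arithmetic–geometric mean inequality then gives

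$$
\sum_j\log\frac{\det\Lambda_{j+1}}{\det\Lambda_j}\le d\log(1+K)\le d\iota.
\tag{11}
$$

Every $\nu$ that is feasible for $\omega_{j,h}$ satisfies $\nu^\top\Lambda_j\nu\le4d+4\beta\le148d\iota$. Hence

$$
\omega_{j,h}(x)\le\sqrt{148d\iota}\,\sqrt{x^\top\Lambda_j^{-1}x}.
$$

At most $d\iota$ epochs contribute more than $1$ to (11). Their widths sum to at most $2\tau d\iota$.

In every other epoch, the eigenvalues of $\Lambda_j^{-1}\Lambda_{j+1}$ lie in $[1,e]$. On this interval $x-1\le2\log x$, so

$$
\sum_{t\in I_j}\phi_{t,h}^\top\Lambda_j^{-1}\phi_{t,h}=\operatorname{tr}(\Lambda_j^{-1}\Lambda_{j+1})-d\le2\log\frac{\det\Lambda_{j+1}}{\det\Lambda_j}.
$$

By Cauchy–Schwarz and (11), the widths in these epochs sum to at most $\sqrt{148d\iota}\,\sqrt{2Kd\iota}\le18d\iota\sqrt K$. ∎

### C.3 Proof of Theorem 2

Given the past and $\pi_t$, the trajectory in episode $t$ has the law induced by $\pi_t$. We use Lemma 10 on $\mathcal G_j$, the bound $r_j\le2$ off it, and Lemma 11 with $\tau=\sqrt K$:

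$$
\begin{aligned}
\mathbb E\sum_j\sum_{t\in I_j}r_j(\pi_t)
&\le2\sum_{h<H}\mathbb E\sum_j\sum_{t\in I_j}\omega_{j,h}(\phi_{t,h})+2\\
&\le40(H-1)d\iota\sqrt K+2\ \le\ 40dH\iota\sqrt K.
\end{aligned}
$$

We also have $D=dH$, $\log|\Pi|\le dH\iota$ and $\log(3\tau)\le\iota$. Theorem 1, applied to the comparator of Lemma 8, yields

$$
\frac{\mathrm{Reg}_K}{H}\le(16+13+640)\,dH\iota\sqrt K+9+4\le700\,dH\iota\sqrt K.
$$

This holds for almost every value of the shifts, and hence after averaging over them. ∎

## D Proof of the Lower Bound

### D.1 Overview

We place an independent hypercube problem in each layer. A single noise variable, shared by all layers, hides them all at once.

Each layer has one state. The actions are $a\in\{-1,1\}^{d-1}$, with features $\phi(s,a)=(1,a)/\sqrt d$. The first coordinate is constant, so the deterministic transitions are linear in $\phi$.

Draw $\sigma=(\sigma_1,\dots,\sigma_H)$ uniformly from $\{-1,1\}^{H(d-1)}$. Independently, draw i.i.d. variables $Z_t\in[-1,1]$ with density $\chi^2$, where $\chi(z)=\sqrt{3/2}\,(1-|z|)_+$. In layer $h$, set

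$$
\ell_t(s,a)=\frac12+\frac{Z_t}4-\Delta\langle\sigma_h,a\rangle,
\qquad
\Delta=\min\Big\{\frac1{4(d-1)},\ \frac H{16\sqrt K}\Big\}.
$$

These losses lie in $[0,1]$. They are linear in $\phi$, with $\|\theta_{t,h}\|_2^2\le d\,(9/16+1/16)\le d$.

### D.2 Proof of Theorem 3

After conditioning on its random seed, the learner is deterministic. Let $\mathbb P_\sigma$ be the law of $(Y_1,\dots,Y_K)$, and let $\sigma'$ differ from $\sigma$ in one coordinate.

Given the same history, the learner takes the same actions under $\sigma$ and $\sigma'$. The two conditional laws of $4Y_t$ are then translates of the density $\chi^2$, at distance $\kappa=8\Delta/H\le1/(2\sqrt K)$ from each other. Since $\|\chi\|_{L^2}=1$ and $\|\chi'\|_{L^2}^2=3$, their Hellinger affinity is

$$
\int\chi(z)\chi(z+\kappa)\,dz=1-\tfrac12\|\chi-\chi(\cdot+\kappa)\|_{L^2}^2\ge1-\tfrac32\kappa^2\ge1-\frac3{8K}.
$$

Integrating out the observations from last to first, the affinity of $\mathbb P_\sigma$ and $\mathbb P_{\sigma'}$ is at least $(1-3/(8K))^K\ge5/8$. Their total variation distance is therefore at most $\sqrt{1-(5/8)^2}<4/5$.

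The actions in episode $t$ are functions of $Y_1,\dots,Y_{t-1}$. Pairing sign patterns that differ only in coordinate $(h,i)$ shows that, for all $t$, $h$ and $i$,

$$
\mathbb P(a_{t,h,i}\ne\sigma_{h,i})\ge\tfrac12\big(1-\tfrac45\big)=\tfrac1{10}.
$$

Each such disagreement costs $2\Delta$ relative to the policy that plays $\sigma_h$ in layer $h$. The regret, averaged over the seed, $\sigma$ and $(Z_t)$, is thus at least

$$
\frac{KH(d-1)\Delta}5=\min\Big\{\frac{HK}{20},\ \frac{(d-1)H^2\sqrt K}{80}\Big\}\ge\frac1{160}\min\{HK,\ dH^2\sqrt K\}.
$$

Some fixed value of $\sigma$ and $(Z_t)$ attains at least this average, and it defines the required loss sequence. ∎
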